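# Inertia beyond 1/3 for the forward-backward scheme in finite dimensions, and its failure in convex bilevel programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward-backward penalty scheme of Boţ and Nguyen allows irregular step sizes, provided that the inertial parameters stay below $1/3$. We study this bound for convex problems on $\mathbb R^d$. For solvable single-level problems we prove convergence of the iterates for all inertial parameters in $[0,\,1/3+c(d^2\log 2d)^{-2/3}]$ and all nonsummable step sizes, which have to be small only if a smooth term is present. For large $d$ we construct cycles and unbounded orbits with constant inertia $1/3+Cd^{-2/3}$. The margin above $1/3$ is therefore positive in every dimension and polynomial in $1/d$. Its exact exponent remains open, but for cycles of period polynomial in $d$ we show that it is $2/3$, up to a logarithmic factor. A second level removes the margin. For every constant inertia in $(1/3,1/2]$ there is a convex bilevel problem in the plane on which the penalty scheme diverges, with suitable step sizes of order $1/n$ and arbitrarily small constant steps on the lower level.

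**Keywords.** inertial forward-backward algorithm, convex bilevel optimization, variable step sizes, self-contracted curves

**AMS subject classification.** 47H05, 65K05, 90C25

## 1 Introduction and preliminaries

### 1.1 Motivation and problem formulation

Penalty schemes [6, 8] minimize a convex function $f+g$ over the minimizers of a smooth convex function $h$ without projecting onto this set. Boţ and Nguyen [10] studied the inertial version

$$x_{n+1}=\operatorname{prox}_{\lambda_nf}\big(x_n-\lambda_n\nabla g(x_n)-\lambda_n\beta_n\nabla h(x_n)+\alpha_n(x_n-x_{n-1})\big).\tag{1.1}$$

They allow any step sizes $(\lambda_n)\in\ell^2\setminus\ell^1$, and they require $(\alpha_n)$ to be nondecreasing with $\sup\alpha_n<1/3$.

The constant $1/3$ comes from the work of Alvarez and Attouch [4] on maximally monotone operators. It is also the bound that [16] gives for the unrelaxed proximal method, and it is still assumed for the recent penalty scheme in [18]. For convex minimization larger inertia is known to be admissible [3, 9, 14], but only under monotonicity or regularity conditions that involve the step sizes. Avoiding such conditions was one of the aims of [10]. To our knowledge, no published result permits a constant inertia above $1/3$ together with arbitrary step sizes.

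We show that in finite dimensions the admissible inertia depends on both the dimension and the number of levels. Let $\alpha^*(d)$ be the supremum of all $\alpha<1$ for which (1.1), with $h=0$, converges to a solution of every solvable problem on $\mathbb R^d$, for all $(\lambda_n)\in\ell^2\setminus\ell^1$ and all $(\alpha_n)\subset[0,\alpha]$. Theorems 2.5 and 3.3 give absolute constants $c,C>0$ such that

$$\frac13+\frac{c}{(d^2\log 2d)^{2/3}}\ \leqslant\ \alpha^*(d)\ \leqslant\ \frac13+\frac{C}{d^{2/3}}.\tag{1.2}$$

The lower bound is our main result. Above $1/3$ the usual energy can increase, but only while the iterates move with nearly constant velocity. During such a motion the objective decreases. We show that a descending path in $\mathbb R^d$ has only polynomially much room for these motions, and that going back uphill costs a fixed fraction of the kinetic energy. The constants in (1.2) are not optimized, and the result is not meant as a tuning rule.

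In Section 3 we prove the upper bound by constructing cycles. Cycles are known for the explicit heavy-ball method with constant parameters [12, 17]. Ours use exact proximal steps and are driven by the variation of the step sizes.

In Section 4 we show that a lower-level function can carry the iterates uphill at almost no cost. Consequently, the constant $1/3$ in [10] is optimal for bilevel problems in every dimension $d\geqslant2$.

### 1.2 Notations and preliminaries

The letter $C$ denotes positive absolute constants, which may change from line to line. We write $s_n\asymp t_n$ if $s_n/t_n$ stays between two positive numbers.

Let $0\leqslant\alpha_n\leqslant\alpha\leqslant1/2$. Following Attouch and Cabot [5], we use the numbers

$$a:=\frac{\alpha}{1-\alpha},\qquad a_n:=\sum_{j\geqslant n}\alpha_n\cdots\alpha_j=\alpha_n(1+a_{n+1})\in[0,a].$$

For an arbitrary sequence $(x_n)_{n\geqslant0}$ in $\mathbb R^d$ we set

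$$v_n:=x_n-x_{n-1},\qquad \xi_{n+1}:=\alpha_nv_n-v_{n+1},\qquad b_{n+1}:=\|v_{n+1}-v_n\|^2,$$

$$w_n:=x_n+a_nv_n,\qquad E_n(z):=\|w_n-z\|^2+(a-a_n^2)\|v_n\|^2.$$

The triangle inequality in $\mathbb R^{2d}$ gives

$$\big|\sqrt{E_n(z)}-\|x_n-z\|\big|\leqslant\|v_n\|.\tag{1.3}$$

**Lemma 1.1.** *For all $n\geqslant1$ and $z\in\mathbb R^d$ we have $w_{n+1}=w_n-(1+a_{n+1})\xi_{n+1}$ and*

$$E_{n+1}(z)-E_n(z)+2(1+a_{n+1})\langle\xi_{n+1},x_{n+1}-z\rangle\leqslant(2a-1)\|v_{n+1}\|^2-\frac a2b_{n+1}.$$

*If $\alpha_n\equiv\alpha$, then the left-hand side equals $(2a-1)\|v_{n+1}\|^2-ab_{n+1}$.*

*Proof.* We have $w_{n+1}-w_n=(1+a_{n+1})v_{n+1}-a_nv_n$, which is the first claim. Expanding both squared distances around $x_{n+1}$ gives

$$\|w_{n+1}-z\|^2-\|w_n-z\|^2=2\langle w_{n+1}-w_n,x_{n+1}-z\rangle+a_{n+1}^2\|v_{n+1}\|^2-\|v_{n+1}-a_nv_n\|^2.$$

Hence the left-hand side of the asserted inequality equals

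$$(a-1)\|v_{n+1}\|^2-a\|v_n\|^2+2a_n\langle v_n,v_{n+1}\rangle.$$

For $a_n=a$ this is the stated value. For $a_n=0$ the inequality follows from $b_{n+1}\leqslant2\|v_n\|^2+2\|v_{n+1}\|^2$. The expression is affine in $a_n$, so the inequality holds for all $a_n\in[0,a]$. □

The dimension enters through the next two lemmas. The first rests on the classical comparison of trace, rank and Frobenius norm (see [2]).

**Lemma 1.2.** *Let $u_1,\dots,u_N,u_1',\dots,u_N'\in\mathbb R^d$ satisfy $0<\varrho\leqslant\|u_k\|\leqslant2\varrho$ and $\|u_k'-u_k\|\leqslant\delta\varrho$, where $8\delta^2\sqrt d\leqslant1$. If $\sum_{k<m}|\langle u_k',u_m\rangle|\leqslant A$ for every $m$, then $N\varrho^2\leqslant48d(A+\varrho^2)$.*

*Proof.* Put $S:=\sum_ku_ku_k^{\top}$. Then $N\varrho^2\leqslant\operatorname{tr}S\leqslant\sqrt d\,\|S\|_F$. Since $|\langle u_k',u_m\rangle|\leqslant6\varrho^2$, we obtain

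$$\begin{aligned}\|S\|_F^2=\sum_{k,m}\langle u_k,u_m\rangle^2&\leqslant16N\varrho^4+4\sum_{k<m}\langle u_k',u_m\rangle^2+4\sum_k\langle S(u_k'-u_k),u_k'-u_k\rangle\\&\leqslant16N\varrho^4+24N\varrho^2A+4\delta^2N\varrho^2\|S\|_F.\end{aligned}$$

The last term is at most $\frac12\|S\|_F^2$. Thus $N^2\varrho^4/d\leqslant\|S\|_F^2\leqslant48N\varrho^2(A+\varrho^2)$. □

The second is a perturbed discrete form of the rectifiability argument for self-contracted curves [11, 15].

**Lemma 1.3.** *Let $y_1,\dots,y_N$ lie in a ball of radius $R$ in $\mathbb R^d$ and have mutual distances at least $r>0$. Suppose that $0\leqslant16\delta\sqrt{d+1}\leqslant1$ and*

$$\langle y_l-y_k,y_m-y_k\rangle\geqslant\tfrac14\|y_l-y_k\|^2-\delta r\|y_m-y_k\|\qquad\text{for }k<l<m.$$

*Then $N\leqslant(300d)^d(1+R/r)$.*

*Proof.* Fix $k<N$. For $l,m>k$ put $r_l:=\|y_l-y_k\|$, $\hat y_l:=(y_l-y_k)/r_l$ and $\omega_{lm}:=\min\{r_l/r_m,r_m/r_l\}$. Then

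$$\langle\hat y_l,\hat y_m\rangle\geqslant\tfrac14\omega_{lm}-\delta\Big(\frac r{r_l}+\frac r{r_m}\Big),\qquad\omega_{lm}\geqslant\frac{r^2}{r_lr_m}.$$

By Carathéodory's theorem, each point of the convex hull of the $\hat y_l$ has the form $\sum p_l\hat y_l$ with at most $d+1$ nonzero weights. The number $\Omega:=\sum p_lp_m\omega_{lm}$ is at least $1/(d+1)$, and $\sum p_lr/r_l\leqslant\sqrt\Omega\leqslant\sqrt{d+1}\,\Omega$. Therefore

$$\Big\|\sum p_l\hat y_l\Big\|^2\geqslant\frac\Omega4-2\delta\sqrt{d+1}\,\Omega\geqslant\frac\Omega8\geqslant\theta^2,\qquad\theta:=\frac1{4\sqrt d}.$$

Normalizing the point of least norm in this hull, we obtain a unit vector $\nu_k$ with $\langle\nu_k,\hat y_l\rangle\geqslant\theta$ for all $l>k$.

Take a $\theta/2$-net of the unit sphere with at most $(17\sqrt d)^d$ points, and assign to each $k<N$ a net point within $\theta/2$ of $\nu_k$. If $k<l$ are assigned the same point $\nu$, then $\langle\nu,y_l-y_k\rangle\geqslant\theta r/2$. Each net point is therefore used at most $1+4R/(\theta r)$ times, and the bound follows. □

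Our counterexamples use an interpolation device in the spirit of Afriat [1].

**Lemma 1.4.** *Let $\ell_1,\dots,\ell_K$ be affine functions and $x_1,\dots,x_K$ be points such that $\ell_n(x_n)>0$ and $\ell_n(x_m)\leqslant0$ for $n<m$. Then there are $c_n>0$ such that, for every $n$, the function $\max\{0,c_1\ell_1,\dots,c_K\ell_K\}$ coincides with $c_n\ell_n$ near $x_n$.*

*Proof.* Take $c_1=1$. Choose each subsequent $c_m$ so small that $c_m\ell_m(x_n)<c_n\ell_n(x_n)$ for all $n<m$. □

## 2 The single-level problem

We begin with the case $h=0$ of (1.1).

**Problem 2.1.** *Let $f\colon\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Let $g\colon\mathbb R^d\to\mathbb R$ be convex with an $L_g$-Lipschitz gradient, where $L_g\geqslant0$. Assuming that $F:=f+g$ has a minimizer, find one.*

**Algorithm 2.2.** *Let $0<\varepsilon\leqslant1/15$, and choose parameters such that*

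(C$_1$) *$\lambda_n>0$ and $\lambda_nL_g\leqslant\varepsilon$ for all $n\geqslant1$;*

(C$_2$) *$0\leqslant\alpha_n\leqslant\alpha:=1/3+\varepsilon$ for all $n\geqslant1$.*

*Starting from $x_0,x_1\in\mathbb R^d$, compute*

$$x_{n+1}:=\operatorname{prox}_{\lambda_nf}\big(x_n-\lambda_n\nabla g(x_n)+\alpha_n(x_n-x_{n-1})\big).$$

Neither parameter sequence has to be monotone. If $g=0$, then (C$_1$) allows all positive step sizes. If $\lambda_n\to0$, then it holds after finitely many iterations have been discarded.

Throughout this section $\kappa:=7\varepsilon$. Since $1/2<a\leqslant2/3$, we have $a-a_n^2\geqslant2/9$, and hence

$$\|v_n\|^2\leqslant5E_n(z).\tag{2.1}$$

**Lemma 2.3.** *Let $(x_n)$ be generated by Algorithm 2.2 and let $n\geqslant2$.*

(i) *If $F(z)\leqslant F(x_{n+1})$, then*

$$E_{n+1}(z)+2\lambda_n\big(F(x_{n+1})-F(z)\big)\leqslant E_n(z)+\kappa\|v_{n+1}\|^2-\tfrac14b_{n+1}.\tag{2.2}$$

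(ii) *If $F(x_n)\leqslant F(x_{n+1})$, then $\|v_{n+1}\|^2\leqslant b_{n+1}$ and $\|v_n\|^2\leqslant4b_{n+1}$.*

*Proof.* We have $\xi_{n+1}\in\lambda_n(\partial f(x_{n+1})+\nabla g(x_n))$. Convexity and the descent lemma give

$$\langle\xi_{n+1},x_{n+1}-z\rangle\geqslant\lambda_n\big(F(x_{n+1})-F(z)\big)-\frac\varepsilon2\|v_{n+1}\|^2.$$

Statement (i) now follows from Lemma 1.1, because $2a-1\leqslant5\varepsilon$ and $1\leqslant1+a_{n+1}\leqslant2$.

For (ii), take $z=x_n$ in the last display. This yields $(1-\varepsilon/2)\|v_{n+1}\|\leqslant\alpha\|v_n\|$, so $\|v_{n+1}\|\leqslant\frac12\|v_n\|$. Both bounds follow from the triangle inequality. □

The next proposition absorbs the positive term in (2.2).

**Proposition 2.4.** *There is an absolute constant $c_0>0$ with the following property. Let $(x_n)$ be generated by Algorithm 2.2, let $2\leqslant p<q$, and assume that*

$$\varepsilon\leqslant c_0(d\Lambda)^{-2/3},\qquad\Lambda:=\min\{d\log2d,\ \log(2(q-p))\}.\tag{2.3}$$

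*If $F(z)\leqslant F(x_n)$ for all $p<n\leqslant q$, then*

$$\kappa\sum_{n=p+1}^q\|v_n\|^2\leqslant\frac18\sum_{n=p+1}^qb_n+\frac1{100}E_p(z).\tag{2.4}$$

*Proof.* We use induction on $q-p$. Inequality (2.4) is trivial for an empty interval, and (2.3) is inherited by shorter intervals. So we may use (2.4) on every shorter interval, with any admissible reference point.

Put $R^2:=E_p(z)$ and $T:=\lfloor1/(8\sqrt\kappa)\rfloor$. By taking $c_0$ small we can make $T/(d\Lambda)^{1/3}$ larger than any given absolute constant. The constants $C$ below do not depend on $c_0$.

*Step 1: a priori bounds.* For $p\leqslant n<q$, the induction hypothesis and (2.2) give

$$E_n(z)+\frac18\sum_{i=p+1}^nb_i\leqslant1.01R^2.$$

For the last step we use $\|v_q\|^2\leqslant10E_{q-1}(z)+2b_q$ in (2.2) and obtain $E_q(z)\leqslant2R^2$. With (1.3), (2.1) and the induction hypothesis, this yields

$$\|x_n-z\|\leqslant5R\quad(p\leqslant n\leqslant q),\qquad\kappa\sum_{n=p+1}^q\|v_n\|^2\leqslant2R^2.\tag{2.5}$$

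In particular, we may assume that $R>0$.

*Step 2: descents and excursions.* Call $n\in[p,q]$ a *record* if $F(x_n)<F(x_i)$ for all $p\leqslant i<n$. Thus $p$ is a record. Split the integers in $(p,q]$ into maximal intervals of records, called *descents*, and maximal intervals of non-records, called *excursions*.

Let $(r,r']$ be an excursion. Then $F(x_r)\leqslant F(x_n)$ on it, and Lemma 2.3(ii) gives

$$\|v_{r+1}\|^2\leqslant b_{r+1},\qquad E_{r+1}(x_r)=(1+2a_{r+1}+a)\|v_{r+1}\|^2\leqslant3b_{r+1}.$$

The induction hypothesis on $(r+1,r']$, with reference point $x_r$, shows that

$$\kappa\sum_{n=r+1}^{r'}\|v_n\|^2\leqslant(\kappa+0.03)\,b_{r+1}+\frac18\sum_{n=r+2}^{r'}b_n.\tag{2.6}$$

Cut each descent into disjoint *windows* $I=\{i,\dots,i+T\}$, followed by a remainder of at most $T$ indices. For a window or a remainder $I$ put $B_I:=\sum_{n\in I}b_n$. Any two velocities with indices in $I$ differ by at most $\sqrt{TB_I}$. For a window put $u_I:=x_{i+T}-x_i$. Then $\|v_n-u_I/T\|\leqslant\sqrt{TB_I}$ for $n\in I$, so

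$$\sum_{n\in I}\|v_n\|^2\leqslant\frac4T\|u_I\|^2+4T^2B_I.$$

Call the window *straight* if $\|u_I\|^2>T^3B_I$. In that case

$$\|v_n\|\leqslant2\|u_I\|/T\qquad(n\in I).\tag{2.7}$$

If the window is not straight, then $\sum_I\|v_n\|^2\leqslant8T^2B_I$.

If a remainder $I$ ends at $r<q$, then an excursion starts at $r+1$. Lemma 2.3(ii) gives $\|v_r\|^2\leqslant4b_{r+1}$, and hence $\sum_I\|v_n\|^2\leqslant8Tb_{r+1}+2T^2B_I$. If it ends at $q$, then its mean velocity has norm at most $10R/|I|$, and hence $\sum_I\|v_n\|^2\leqslant CR^2+2T^2B_I$.

We multiply these estimates by $\kappa$ and add them to the estimates (2.6). Since $8\kappa T^2\leqslant1/8$ and $\kappa+0.03+8\kappa T\leqslant1/8$, we get

$$\kappa\sum_{n=p+1}^q\|v_n\|^2\leqslant\frac18\sum_{n=p+1}^qb_n+C\kappa R^2+\frac{4\kappa}T\sum_{I\text{ straight}}\|u_I\|^2.\tag{2.8}$$

*Step 3: a first count of straight windows.* Fix $0<\varrho\leqslant10R$. List in increasing order the straight windows $[i_k,j_k]$, $1\leqslant k\leqslant N(\varrho)$, whose displacements $u_k$ satisfy $\varrho\leqslant\|u_k\|<2\varrho$. By (2.7), both $\|v_n\|$ and $\|w_n-x_n\|$ are at most $\sigma:=4\varrho/T$ on these windows. Hence $u_k':=w_{j_k}-w_{i_k}$ satisfies $\|u_k'-u_k\|\leqslant8\varrho/T$.

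If $r$ is a record, then (2.2) gives $E_{n+1}(x_r)-E_n(x_r)\leqslant\kappa\|v_{n+1}\|^2$ for $p\leqslant n<r$. The sequence $E_n(x_r)$ is nonnegative, so by (2.5) its total variation on $[p,r]$ is at most $E_p(x_r)+4R^2\leqslant CR^2$.

Now $E_n(x_{i_m})-E_n(x_{j_m})-2\langle w_n,u_m\rangle$ does not depend on $n$, and both $i_m$ and $j_m$ are records. Therefore

$$\sum_{k<m}|\langle u_k',u_m\rangle|\leqslant CR^2\qquad\text{for every }m.$$

Since $T^2\geqslant512\sqrt d$ for small $c_0$, Lemma 1.2 gives

$$N(\varrho)\varrho^2\leqslant CdR^2.\tag{2.9}$$

*Step 4: a second count.* In this step assume that $\Lambda=d\log2d$, so that we may take $T\geqslant1600\sqrt d$. Let $p<n<n'\leqslant n''$ be records. Sum (2.2) from $n$ to $n'-1$ with reference point $x_{n''}$. Then apply the induction hypothesis on $(n,n']$ with reference point $x_{n'}$. We obtain

$$E_{n'}(x_{n''})\leqslant E_n(x_{n''})+\frac1{100}E_n(x_{n'}).\tag{2.10}$$

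Put $y_k:=x_{i_k}$ and $W_k:=w_{i_k}$. For $k<l$, inequality (2.10) for $(i_k,j_k,i_l)$ and (1.3) give

$$\|x_{j_k}-y_l\|\leqslant\|y_k-y_l\|+\tfrac1{10}\|u_k\|+3\sigma.$$

Hence $0.9\|u_k\|\leqslant2\|y_k-y_l\|+3\sigma$, and so $\|y_k-y_l\|\geqslant\varrho/4$.

Now let $k<l<m$ and put $D:=\|y_l-y_k\|$, so that $\sigma\leqslant D/100$. Inequality (2.10) for $(i_k,i_l,i_m)$ yields

$$\|W_l-y_m\|^2\leqslant\|W_k-y_m\|^2+\sigma^2+\tfrac1{100}(D+\sigma)^2.$$

Expanding both squared distances around $y_k$, we find

$$2\langle W_l-W_k,y_m-y_k\rangle\geqslant(D-\sigma)^2-2\sigma^2-\tfrac1{100}(D+\sigma)^2\geqslant\tfrac12D^2.$$

The vectors $W_l-W_k$ and $y_l-y_k$ differ by at most $2\sigma$. Thus Lemma 1.3 applies with $r=\varrho/4$ and $\delta=32/T$, and it gives

$$N(\varrho)\varrho^2\leqslant(Cd)^dR\varrho.\tag{2.11}$$

*Step 5: summation over the scales.* Let $\varrho_j:=10R\,2^{-j}$ for $j\geqslant0$. We use (2.9) for $j\leqslant C\Lambda$. For larger $j$ we use (2.11) if $\Lambda=d\log2d$, and the trivial bound $N(\varrho_j)\leqslant q-p$ otherwise. In both cases these remaining terms are dominated by a geometric series with sum at most $CR^2$. Therefore

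$$\sum_{I\text{ straight}}\|u_I\|^2\leqslant4\sum_{j\geqslant0}N(\varrho_j)\varrho_j^2\leqslant Cd\Lambda R^2.$$

The last two terms in (2.8) thus add up to at most $C(\kappa+\kappa^{3/2}d\Lambda)R^2$. By (2.3), this is at most $R^2/100$ when $c_0$ is small enough. □

We can now prove convergence.

**Theorem 2.5.** *Consider Problem 2.1. Let $(x_n)$ be generated by Algorithm 2.2 with*

$$\varepsilon\leqslant c_0(d^2\log2d)^{-2/3}\qquad\text{and}\qquad\sum_{n\geqslant1}\lambda_n=+\infty.$$

*Then:*

(i) *$\sum_n\|x_{n+1}-x_n\|^2<+\infty$ and $\sum_n\lambda_n(F(x_{n+1})-\min F)<+\infty$;*

(ii) *$(x_n)$ converges to a minimizer of $F$.*

*Proof.* (i) Condition (2.3) holds on every interval. Let $z$ be a minimizer. Summing (2.2) and using (2.4), we obtain for all $2\leqslant p<q$

$$E_q(z)+\frac18\sum_{n=p+1}^qb_n+2\sum_{n=p}^{q-1}\lambda_n\big(F(x_{n+1})-\min F\big)\leqslant1.01\,E_p(z).\tag{2.12}$$

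Both series on the left therefore converge. By (2.4), so does $\sum\|v_n\|^2$.

(ii) By (2.12) the sequence $(x_n)$ is bounded, and by (i) we have $\liminf F(x_n)=\min F$. Lower semicontinuity gives a subsequence converging to a minimizer $\bar x$. Since $v_n\to0$, the energy $E_n(\bar x)$ tends to zero along this subsequence. By (2.12) it tends to zero along the whole sequence, so $x_n\to\bar x$. □

For cycles of moderate period, the other alternative in (2.3) gives a better exponent.

**Corollary 2.6.** *If $(\alpha_n)$ is constant and $\varepsilon\leqslant c_0(d\log2K)^{-2/3}$, then every $K$-periodic sequence generated by Algorithm 2.2 is constant.*

*Proof.* Choose $p\geqslant2$ such that $z:=x_p$ minimizes $F$ on the orbit, and let $q:=p+K$. Then $E_q(z)=E_p(z)=a\|v_p\|^2\leqslant4b_{p+1}$ by Lemma 2.3(ii). Summing over $(p,q]$, we get from (2.2) and (2.4)

$$\frac14\sum b_n\leqslant\kappa\sum\|v_n\|^2\leqslant\frac18\sum b_n+\frac1{25}b_{p+1}.$$

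Hence all $b_n$ vanish, and then so do all $v_n$. □

## 3 Cycles and unbounded orbits

From now on $g=0$ and $\alpha_n\equiv\alpha\in(1/3,1/2]$. Then $a_n\equiv a\in(1/2,1]$ and

$$x_n+\alpha v_n=\alpha x_n+(1-\alpha)w_n,\qquad x_{n+1}=\alpha x_n+(1-\alpha)w_{n+1}.\tag{3.1}$$

A sequence satisfies (1.1) with $h=0$ exactly when $\xi_{n+1}\in\lambda_n\partial f(x_{n+1})$ for all $n$. We construct the sequence first and the function afterwards.

The sequence consists of slow rotations into new orthogonal directions, an idea familiar from the examples of Baillon [7] and Hundal [13]. With inertia above $1/3$, each rotation increases the norm. Put

$$T:=\Big\lceil\frac{32}{\sqrt{2a-1}}\Big\rceil,\qquad s:=\frac1{100T^2},\qquad\sigma_j:=s\min\{j,2T+1-j\}\quad(1\leqslant j\leqslant2T).$$

**Lemma 3.1.** *Suppose that $w_p\neq0$ and $\|v_p\|\leqslant10s\|w_p\|$. Let $P:=w_p/\|w_p\|$, let $e$ be a unit vector orthogonal to $x_{p-1}$ and $x_p$, and put $Qx:=\langle x,P\rangle e-\langle x,e\rangle P$. With $q:=p+2T$, define*

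$$x_n:=(\mathrm{Id}-\sigma_{n-p}Q)^{-1}(x_{n-1}+\alpha v_{n-1})\qquad(p<n\leqslant q).\tag{3.2}$$

*Then, for $p<n\leqslant m\leqslant q$:*

(i) *$x_n$ and $w_n$ lie within distance $\|w_p\|/10$ of $w_p$;*

(ii) *$\xi_n$ and $w_n$ lie in $\operatorname{span}\{P,e\}$ and have positive $P$-components, and $\langle w_n,e\rangle>0$;*

(iii) *$\langle\xi_n,x_n\rangle=0$ and $\langle\xi_n,w_m\rangle<0$;*

(iv) *$\|w_q\|^2\geqslant\big(1+\frac1{50T^3}\big)\|w_p\|^2$ and $\|v_q\|\leqslant10s\|w_q\|$.*

*Proof.* We may assume that $\|w_p\|=1$. The operator $Q$ is skew, and $\xi_n=-\sigma_{n-p}Qx_n$.

(i) The claim holds at $p$. If it holds before $n$, then (3.1) and (3.2) give $\|x_n\|\leqslant1.1$. Hence $\|w_n-P\|\leqslant2.2\sum_j\sigma_j<1/10$, and (3.1) gives the claim for $x_n$.

(ii) We have $v_n=\alpha v_{n-1}+\sigma_{n-p}Qx_n$ and $\langle v_p,e\rangle=0$. By induction,

$$\langle v_n,e\rangle\geqslant0.9\,\sigma_{n-p}.\tag{3.3}$$

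So $\langle x_n,e\rangle>0$. The assertions follow from (i) and $w_n-w_{n-1}=(1+a)\sigma_{n-p}Qx_n$.

(iii) The first claim holds because $Q$ is skew. By the last formula, $\langle w_n,e\rangle$ increases and $\langle w_n,P\rangle$ decreases. Hence the linear form

$$z\mapsto\langle Qz,w_m\rangle=\langle z,P\rangle\langle w_m,e\rangle-\langle z,e\rangle\langle w_m,P\rangle$$

is nonnegative at $w_{p+1},\dots,w_m$. It is positive at $x_p$. By (3.1) it is positive at $x_n$, which proves the second claim.

(iv) From $\|v_n\|\leqslant\frac12\|v_{n-1}\|+1.1\sigma_{n-p}$ we obtain $\|v_n\|\leqslant3Ts$ and $\|v_q\|\leqslant5s$. Consequently $\|\xi_{n+1}-\xi_n\|\leqslant1.1s+3T^2s^2\leqslant2s$ for $p<n<q$. Moreover $\|v_{p+1}-v_p\|\leqslant12s$ and

$$v_{n+1}-v_n=\alpha(v_n-v_{n-1})-(\xi_{n+1}-\xi_n).$$

Thus $b_n\leqslant144s^2$ for $p<n\leqslant q$. On the other hand, (3.3) gives $\sum_{p<n\leqslant q}\|v_n\|^2\geqslant\frac12T^3s^2$. The identity in Lemma 1.1 now yields

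$$E_q(0)-E_p(0)\geqslant\tfrac12(2a-1)T^3s^2-288Ts^2\geqslant224Ts^2.$$

Since $E_p(0)\geqslant1$ and $E_q(0)\leqslant\|w_q\|^2+7s^2$, we get $\|w_q\|^2\geqslant1+200Ts^2$. Both claims follow. □

We concatenate these rotations and close the orbit in a few more steps.

**Proposition 3.2.** *There are integers $J\leqslant CT^3$ and $K\leqslant CT^4$ and a $K$-periodic sequence $(x_n)$ in $\mathbb R^{J+1}$, with standard basis $e_0,\dots,e_J$, such that:*

(i) *$x_0=x_1=e_0$, all $\xi_n$ are nonzero, and $\xi_1$ and $\xi_K$ are positive multiples of $e_0$, where indices are read modulo $K$;*

(ii) *$\langle\xi_n,x_m-x_n\rangle<0$ for $1\leqslant n<m\leqslant K-1$.*

*Proof.* Start from $x_0=x_1=e_0$ and apply Lemma 3.1 with $e=e_1,\dots,e_J$ in turn. Let $N:=1+2TJ$ be the last index. By Lemma 3.1(iv) we can choose $J\leqslant CT^3$ such that $\|x_N\|\geqslant1000$. Moreover $\|v_N\|\leqslant\|x_N\|/100$.

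Suppose that $n$ belongs to the $l$-th rotation, which ends at $q$. For $q<m\leqslant N$, the vector $w_m$ is a positive multiple of $w_q$ plus a combination of $e_{l+1},\dots,e_J$. These basis vectors are orthogonal to $\xi_n$. So $\langle\xi_n,w_m\rangle<0$ for all $n\leqslant m\leqslant N$, and (3.1) gives

$$\langle\xi_n,x_m\rangle<0=\langle\xi_n,x_n\rangle\qquad(2\leqslant n<m\leqslant N).\tag{3.4}$$

In the same way $\langle w_n,e_0\rangle>0$. Lemma 3.1(ii) and $v_n=\alpha v_{n-1}-\xi_n$ then give

$$\langle\xi_n,e_0\rangle>0,\qquad\langle x_n,e_0\rangle<1\qquad(2\leqslant n\leqslant N).\tag{3.5}$$

With $\theta:=\alpha/(1+\alpha)\in(1/4,1/3]$, put

$$x_{N+1}:=\theta x_N-7e_0,\quad x_{N+2}:=-7e_0,\quad x_{N+3}:=-e_0,\quad x_{N+4}:=x_{N+5}:=e_0.$$

Continue periodically with $K:=N+4$. A direct computation gives

$$\begin{aligned}&\xi_{N+1}=(1-\theta)x_N+\alpha v_N+7e_0,\qquad\xi_{N+2}=-7\alpha e_0,\qquad\xi_{N+3}=-\alpha\theta x_N-6e_0,\\&\xi_K=(6\alpha-2)e_0,\qquad\xi_1=2\alpha e_0.\end{aligned}$$

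This proves (i). Statement (ii) follows from (3.4) and (3.5) for $n\leqslant N$, and it is immediate for $n=N+2$. For $n=N+1$, the difference $x_m-x_n$ is $-\theta x_N$ or $-\theta x_N+6e_0$. The inner product is then at most $(-3/16+0.01)\|x_N\|^2<0$. □

To obtain step sizes of order $1/n$, we will use the convex increasing function

$$\psi(t):=\int_0^tu\log(2+u)\,du\qquad(t\geqslant0).$$

We denote the weighted averages by $z_n:=\sum_{k=1}^n\lambda_kx_k\big/\sum_{k=1}^n\lambda_k$.

**Theorem 3.3.** *There is an absolute constant $C_0$ such that the following holds for (1.1) with $g=h=0$ and $\alpha_n\equiv\alpha$, whenever $1/3<\alpha\leqslant1/2$ and $d\geqslant C_0(\alpha-1/3)^{-3/2}$.*

(i) *For some polyhedral convex $f\colon\mathbb R^d\to\mathbb R$ that attains its minimum, and some periodic positive step sizes, there is a nonconstant periodic orbit of period at most $C_0(\alpha-1/3)^{-2}$.*

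(ii) *For some convex $f\colon\mathbb R^d\to\mathbb R$ that attains its minimum, and some step sizes $\lambda_n\asymp1/n$, there is an orbit with $\|x_n\|\to\infty$ and $\|z_n\|\to\infty$.*

*Proof.* We have $T\leqslant C(\alpha-1/3)^{-1/2}$, and $f$ may ignore unused coordinates. It therefore suffices to work in dimensions $J+1$ and $J+2$.

(i) Take the sequence of Proposition 3.2 and put $\ell_n(x):=\langle\xi_n,x-x_n\rangle+\eta\|\xi_n\|$. For small $\eta>0$, Lemma 1.4 applies to $\ell_1,\dots,\ell_{K-1}$. Let $f$ be the resulting function. It is polyhedral and nonnegative, so it attains its minimum.

The function $\ell_K$ is a positive multiple of $\ell_1$, and we define $c_K$ by $c_K\ell_K=c_1\ell_1$. Then $f=c_n\ell_n>0$ near $x_n$ for every $n$. Hence $(x_n)$ is an orbit for the step sizes $\lambda_n:=1/c_{n+1}$.

(ii) Periodicity gives $\sum_{n=1}^K\xi_n=0$, so $Z:=-\sum_{n=1}^K\ell_n$ is a constant. Evaluating it at $x_{K-1}$ and using Proposition 3.2, we see that $Z>0$ if $\eta$ was chosen small enough.

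For $\tau>0$ consider on $\mathbb R\times\mathbb R^{J+1}$ the linear forms

$$\tilde\ell_n(r,y):=\tau^2r\,\ell_n(e_0)+\tau\langle\xi_n,y\rangle,$$

and put $\varphi:=\max\{0,c_1\tilde\ell_1,\dots,c_K\tilde\ell_K\}$. For $r>0$ we have $\tilde\ell_n(r,y)=\tau^2r\,\ell_n(e_0+y/(\tau r))$.

Let $\rho:=1+(1+a)\tau^2Z$ and $j(n):=\lfloor(n-2)/K\rfloor$. Define $X_n=(r_n,y_n)$ by $X_0=X_1:=(1,0)$ and

$$X_n:=X_{n-1}+\alpha(X_{n-1}-X_{n-2})-\rho^{j(n)}\nabla\tilde\ell_n\qquad(n\geqslant2).$$

Each period of $(x_n)$ starts and ends at rest at $e_0$. Therefore $y_n=\tau\rho^{j(n)}(x_n-e_0)$.

By Lemma 1.1, the quantity $r_n+a(r_n-r_{n-1})$ increases by $(\rho-1)\rho^j$ over the period with $j(n)=j$. It thus equals $\rho^j$ at $n=jK+1$. Its single increments are $O(\tau^2\rho^{j(n)})$, and so are the differences $r_n-r_{n-1}$. Hence, uniformly in $n$,

$$r_n=\rho^{j(n)}\big(1+O(\tau^2)\big),\qquad e_0+\frac{y_n}{\tau r_n}=x_n+O(\tau^2).$$

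Fix $\tau$ small. Then $\varphi=c_n\tilde\ell_n$ near $X_n$, and $\varphi(X_n)\asymp\rho^{j(n)}$.

The function $\psi\circ\varphi$ is convex and attains its minimum at the origin. The sequence $(X_n)$ is an orbit for it with

$$\lambda_{n-1}:=\frac{\rho^{j(n)}}{c_n\,\varphi(X_n)\log(2+\varphi(X_n))}\asymp\frac1n.$$

Finally, $r_n\to+\infty$ and $\sum\lambda_n=+\infty$, so the first coordinate of the weighted averages also tends to $+\infty$. □

**Remark 3.4.** Theorems 2.5 and 3.3(ii) prove (1.2). We do not know the exact order of $\alpha^*(d)-1/3$. The gap comes from the number $\Lambda$ of scales in Step 5 of Proposition 2.4.

For cycles of polynomial period the gap is only logarithmic. For large $d$, Theorem 3.3(i) gives cycles of period at most $Cd^{4/3}$ with $\alpha-1/3\leqslant Cd^{-2/3}$. By Corollary 2.6, every nonconstant cycle of period polynomial in $d$ requires $\alpha-1/3$ to be at least of order $(d\log d)^{-2/3}$.

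## 4 Applications to convex bilevel programming

We return to the full scheme (1.1). It suffices to consider $g=0$.

**Problem 4.1.** *Let $f,h\colon\mathbb R^d\to\mathbb R$ be convex, where $h$ has an $L_h$-Lipschitz gradient and $\min h=0$. Minimize $f$ over $M:=\arg\min h$.*

The following assumptions are those of [10]. Here $N_M$ is the normal cone, $\sigma_M$ the support function and $h^*$ the conjugate.

**Hypotheses 4.2.**

(H$_1$) *Problem 4.1 has a solution, and $\partial f+N_M$ is maximally monotone.*

(H$_2$) *$(\lambda_n)\in\ell^2\setminus\ell^1$, and $\sum_n\lambda_n\beta_n\big[h^*(p/\beta_n)-\sigma_M(p/\beta_n)\big]<+\infty$ for each $p$ in the range of $N_M$.*

Suppose that these hypotheses hold, that $\alpha_n\equiv\alpha<1/3$, and that $\lambda_n\beta_n\equiv\gamma$ with $0<\gamma<(1-3\alpha)/L_h$. Then the iterates of (1.1) converge to a solution, by [10, Proposition 3.5 and Theorem 3.10]. In contrast with Theorem 2.5, a fixed dimension now gives no margin above $1/3$.

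**Theorem 4.3.** *Let $1/3<\alpha\leqslant1/2$ and $d\geqslant2$. There are an instance of Problem 4.1, with $h$ strongly convex and $\arg\min f=\arg\min h=\{0\}$, and a number $\gamma_0>0$ with the following property. For every $\gamma\in(0,\gamma_0]$ there are step sizes $\lambda_n\asymp1/n$ such that, with $\beta_n:=\gamma/\lambda_n$ and $\alpha_n\equiv\alpha$:*

(i) *Hypotheses 4.2 hold;*

(ii) *some orbit of (1.1) satisfies $\|x_n\|\to\infty$ and $\|z_n\|\to\infty$.*

*Proof.* It suffices to treat $d=2$. For larger $d$, add the squared norm of the remaining coordinates to $f$ and $h$, and start these coordinates at zero. We write $(r,\theta)$ for polar coordinates with respect to the basis $e_0,e_1$.

*The upper level.* Perform one rotation from Lemma 3.1, with $x_0=x_1=e_0$ and $e=e_1$, but replace $Q$ in (3.2) by $Q-\tau\,\mathrm{Id}$. For $\tau>0$ this gives $\langle\xi_n,x_n\rangle>0$. If $\tau$ is small, continuity preserves the following properties:

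- $\langle\xi_n,x_m\rangle<0$ for $2\leqslant n<m\leqslant2T+1$;
- all points $x_n,w_n$ lie within distance $1/8$ of $e_0$;
- $w^*:=w_{2T+1}$ lies in the open set $G:=\{1<r<6/5,\ 0<\theta<\pi/8\}$.

Apply Lemma 1.4 to the linear forms $\langle\xi_n,\cdot\rangle$. Let $\varphi$ be the maximum of the resulting function and a positive multiple of the norm, so small that nothing changes near the points $x_n$. Put $\Phi:=\frac12\varphi^2$. Then $\xi_{n+1}=\mu_n^*\nabla\Phi(x_{n+1})$ for some numbers $\mu_1^*,\dots,\mu_{2T}^*>0$.

*The lower level.* Choose a compact neighbourhood $W\subset G$ of $w^*$. Choose $A$ so large that $\rho_0:=e^{-\pi/(2A)}\min_{w\in W}\|w\|>1$. With $\nu_t:=(-\sin t,\cos t)$, put

$$h_0(x):=\frac12\int_{-\pi/8}^{\pi/8}e^{At}\max\{0,\langle\nu_t,x\rangle\}^2\,dt,\qquad h(x):=h_0(x)+h_0(e_0)\|x\|^2.$$

The function $h$ is strongly convex and has a Lipschitz gradient. For $0\leqslant\theta\leqslant\pi/8$ we have $h_0=r^2H_0(\theta)$, where

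$$H_0(\theta)=\frac12e^{A\theta}\int_0^{\theta+\pi/8}e^{-Au}\sin^2u\,du,\qquad H_0'\geqslant AH_0.$$

Hence $h=r^2H(\theta)$ with $H'\geqslant AH/2>0$.

The flow $\dot w=-\nabla h(w)$ reads $\dot r=-2rH$, $\dot\theta=-H'$. Along it, $0\leqslant d\log r/d\theta\leqslant4/A$. Each flow line starting in $W$ therefore reaches a point $\rho e_0$ with $\rho_0\leqslant\rho\leqslant6/5$. The time $\bar t$ at which it does so lies in a fixed compact subinterval of $(0,+\infty)$.

*One round.* Consider the auxiliary iteration

$$x_{n+1}=\operatorname{prox}_{\mu_n\Phi}\big(x_n-\gamma\nabla h(x_n)+\alpha v_n\big).\tag{4.1}$$

A round has two phases. The first uses the step sizes $\mu_1^*,\dots,\mu_{2T}^*$. By continuity there is a neighbourhood $U$ of $(e_0,e_0)$ with the following property for all small $\gamma$. If the phase starts with $(x_{n-1},x_n)\in U$, then its iterates stay within distance $1/4$ of $e_0$, and it ends with $w_n\in W$ and $\|v_n\|\leqslant1$.

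The second phase consists of $\lceil\bar t/((1+a)\gamma)\rceil$ steps with $\mu_n=\gamma^2$. Here $\bar t$ is the time attached to the point of $W$ just reached. The $O$-terms below are uniform with respect to the starting pair in $U$.

Both $\nabla h$ and $\partial\Phi$ have linear growth. By (3.1) and Lemma 1.1, $\max\{\|x_n\|,\|w_n\|\}$ grows by a factor of at most $1+O(\gamma)$ per step, so it stays bounded during this phase. After $j$ steps of the phase we thus have $\|v_n\|\leqslant2^{-j}+O(\gamma)$ and

$$w_{n+1}=w_n-(1+a)\gamma\nabla h(w_n)+O(\gamma2^{-j}+\gamma^2).$$

This is an Euler scheme for the flow, with errors that add up to $O(\gamma)$. By Gronwall's lemma, $w_n$ stays within $O(\gamma)$ of the flow line.

At the end of the phase, $w_n=\rho e_0+O(\gamma)$ and $v_n=O(\gamma)$. Hence $(x_{n-1},x_n)\in\rho U$, provided that $\gamma\leqslant\gamma_0$ for a suitable $\gamma_0>0$. By (3.1) we may also assume that all iterates of the round satisfy $\langle x_n,e_0\rangle\geqslant1/2$ and $\|x_n\|\leqslant2$.

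*The orbit.* The functions $\Phi$ and $h$ are positively homogeneous of degree two, so (4.1) commutes with positive scalings. Starting from $x_0=x_1=e_0$, we can therefore repeat the round indefinitely. For fixed $\gamma$ the rounds have bounded length, and each multiplies the scale by a factor in $[\rho_0,6/5]$. It follows that

$$\langle x_n,e_0\rangle\to+\infty,\qquad\log\big(2+\varphi(x_{n+1})\big)\asymp n.$$

Put $f:=\psi\circ\varphi$. Then $\partial f(x)=\log(2+\varphi(x))\,\partial\Phi(x)$. So the same sequence satisfies (1.1) with

$$\lambda_n:=\frac{\mu_n}{\log(2+\varphi(x_{n+1}))}\asymp\frac1n,\qquad\beta_n:=\frac\gamma{\lambda_n}.$$

Since $\sum\lambda_n=+\infty$, we also have $\langle z_n,e_0\rangle\to+\infty$. This proves (ii).

Hypothesis (H$_1$) holds because $f$ is finite and $M=\{0\}$. We also have $h^*(p)\leqslant\|p\|^2/(4h_0(e_0))$. The series in (H$_2$) is therefore bounded by a multiple of $\sum\lambda_n/\beta_n=\gamma^{-1}\sum\lambda_n^2<+\infty$. This proves (i). □
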